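# ONE DIMENSION IS THE WORST CASE FOR REPEATED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vote over several noisy observations of one object can be more accurate than the Bayes classifier applied to a single observation. Zhou and Lopresti computed this improvement for a threshold on one feature. We ask how much of it is guaranteed for a classifier with many features and many classes, given only its error rate. For a Gaussian class observed in Gaussian noise, we prove that the worst case is one-dimensional. If the decision region is convex and the error rate is below 1/2, every additional pair of votes helps, and the one-feature formula is the exact minimum of the improvement. For arbitrary classifiers and arbitrary voting rules, every pair of error rates before and after voting that occurs in some dimension already occurs on the line. We close with asymptotically sharp bounds, and determine the order of the accuracy beyond which majority voting must help.

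## INTRODUCTION

A recognition system that can observe its input several times can classify each observation and take a vote. Zhou and Lopresti [16] showed that this can beat the single-observation Bayes Risk. Their analysis concerns two classes separated by a threshold on one feature. Their application is a character recognizer with many features and classes, used as a black box. They speculated that when such a system is very accurate, a significant share of its remaining errors is due to chance fluctuations, which voting can remove.

This raises a question. What does the one-dimensional calculation guarantee about the black box? A complicated decision region in many dimensions might respond to voting far worse than any region on the line.

Without a model, little can be said. Voting can nearly double the error rate, and accuracy need not be monotone in the number of votes [5, 12]. Voting over Gaussian perturbations is now known as randomized smoothing [6], and Pal and Sulam [13] bound its risk through the geometry of the decision regions. The closest dimension-free results concern Gaussian noise stability. Borell [3] showed that half-spaces maximize the mean of any convex function of an object's error probability. Heilman and Tarter [9] reduced a quadratic problem with several labels to a bounded number of dimensions. The probability that a majority errs is neither convex nor quadratic, and we shall see that half-spaces never maximize it among all regions.

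We give two exact answers. Among convex regions with error rate at most 1/2, the threshold of [16] is the worst case for every odd number of votes (Theorem 1). Among all classifiers, the problem reduces to a single feature, whatever rule combines the votes (Theorem 3). We then bound the worst case explicitly and prove a quantitative form of the speculation in [16].

## PRELIMINARIES

Fix one class $A$. Its hidden feature vector $\mathbf X\in\mathbb R^d$ is Gaussian with nonsingular covariance $\Sigma_S$. Each sample is $\mathbf X+N$, with a fresh, independent, centered Gaussian noise vector $N$ of nonsingular covariance $\Sigma_N$. Nothing is assumed about the other classes.

Let $\sigma^2$ be the smallest eigenvalue of $\Sigma_S^{-1}\Sigma_N$. For one feature, $\sigma$ is the ratio $\sigma_A/\sigma_S$ of [16]. After an affine change of coordinates, we have
$$\mathbf X\sim\mathcal N(0,I),\qquad \Sigma_N\succeq\sigma^2I .$$

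A *classifier* with $m$ labels is a measurable map $f$ from $\mathbb R^d$ to probability vectors in $\mathbb R^m$. Any randomization is independent from sample to sample. An object $x$ receives labels with distribution $h(x)=E f(x+N)$, so a sample of it is mis-classified with probability $q(x)=1-h_A(x)$.

We can write $N$ as an $\mathcal N(0,\sigma^2I)$ vector plus an independent remainder $N'$. Replacing $f(y)$ by $Ef(y+N')$ and the noise by $\mathcal N(0,\sigma^2I)$ leaves $h$ unchanged. We call this the *standard form* of the problem.

For odd $n$, put
$$B_n(q)=\sum_{i>n/2}\binom ni q^i(1-q)^{n-i},\qquad \epsilon_n=E\,B_n(q(\mathbf X)),\qquad \Delta_n(A)=\epsilon_1-\epsilon_n .$$
Thus $\epsilon_n$ is the probability that $A$ fails to win a majority of $n$ votes. It is the voting error for two classes and an upper bound on the plurality error for more. We assume $0<\epsilon_1<1$, so that $0<q<1$ everywhere, and write $\Delta(A)=\lim_n\Delta_n(A)$.

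Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma$ be the standard Gaussian measure. We use three known results.

* **Isoperimetry** [2, 15]. If $S_r$ is the $r$-neighborhood of a Borel set $S$, then $\Phi^{-1}(\gamma(S_r))\ge\Phi^{-1}(\gamma(S))+r$.
* **The Ehrhard–Borell inequality** [4, 7]. Let $S,T$ be convex sets of positive measure, and let $a,b\ge0$ satisfy $a+b\ge1$ and $|a-b|\le1$. Then
$$\Phi^{-1}(\gamma(aS+bT))\ge a\,\Phi^{-1}(\gamma(S))+b\,\Phi^{-1}(\gamma(T)).$$
By a linear change of variables, this holds for every nonsingular centered Gaussian measure.
* **Smoothing** [6, 14]. In standard form, $\Phi^{-1}(q(x))$ is $(1/\sigma)$-Lipschitz in $x$.

## AN APPROACH THROUGH THE DISTRIBUTION OF MARGINS

Call $z(x)=-\Phi^{-1}(q(x))$ the *margin* of the object $x$, and set
$$F(t)=Pr(z(\mathbf X)\le t),\qquad \kappa(t)=\Phi^{-1}(F(t)).$$
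A sample errs with the probability that a standard normal variable exceeds $z(x)$. Hence the vote errs with the probability that the median $M_n$ of $n$ independent such variables exceeds $z(x)$. Writing $p_n$ for the density of $M_n$,
$$\epsilon_n=E\,F(M_n),\qquad p_n(t)\propto[\Phi(t)\Phi(-t)]^{(n-1)/2}\varphi(t).\tag{1}$$

The reference problem of [16] has hidden distribution $\mathcal N(-\mu,1)$, noise $\mathcal N(0,\sigma^2)$, and a threshold at $0$. There $\kappa(t)=\sigma t-\mu$, and the voting error is
$$e_n(\mu)=E\,\Phi(\sigma M_n-\mu),\qquad e_1(\mu)=\Phi\!\left(\frac{-\mu}{\sqrt{1+\sigma^2}}\right),\qquad \lim_n e_n(\mu)=\Phi(-\mu).$$
In $\mathbb R^d$, the same errors are produced by a half-space whose normal is an eigenvector of $\Sigma_N$ with eigenvalue $\sigma^2$. Our plan is to compare $\kappa$ with this straight line.

**Lemma 1** *For every classifier, $\kappa(t)-\sigma t$ is nondecreasing. If the classifier assigns label $A$ exactly on a convex set $K$, then $\kappa$ is also convex, with values in $(-\infty,\infty]$.*

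**Proof:** By the smoothing bound, the $\sigma s$-neighborhood of $\{z\le t\}$ lies in $\{z\le t+s\}$. Isoperimetry gives $\kappa(t+s)\ge\kappa(t)+\sigma s$.

For convex $K$, the Ehrhard–Borell inequality for $N$ shows that $z(x)=\Phi^{-1}(Pr(N\in K-x))$ is concave. The sets $S_t=\{z>t\}$ are therefore convex and satisfy $aS_t+(1-a)S_u\subset S_{at+(1-a)u}$ for $0\le a\le1$. The same inequality, now for $\mathbf X$, shows that $-\kappa(t)=\Phi^{-1}(\gamma(S_t))$ is concave. Finally, $K$ lies in a half-space because $\epsilon_1>0$. So $z$ is unbounded below, and $F>0$ everywhere. □

Both concavity arguments are standard; see [8] for the first and [11] for the second.

Let $U$ and $V$ have positive, even, continuous densities $p_U$ and $p_V$. We call $V$ *sharper* than $U$ if $r=p_V/p_U$ is nonincreasing on $[0,\infty)$. By (1), the median becomes sharper as $n$ grows.

We use the usual single-crossing argument [10]. Suppose a bounded function $D$ on $(0,\infty)$ is nonpositive before some $t_0\in[0,\infty]$ and nonnegative after it. Then $D(t)(r(t)-r(t_0))\le0$, so
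$$\int_0^\infty Dp_V\le r(t_0)\int_0^\infty Dp_U .\tag{2}$$

## ANALYSIS I – CONVEX DECISION REGIONS

Throughout this section, the region $K$ assigned to $A$ is convex. This covers every linear multi-class classifier and every nearest-mean rule. A convex $\kappa$ need not stay on one side of the reference line. The key fact is that, after $t$ is paired with $-t$, the two distribution functions cross only once.

**Lemma 2** *Let $V$ be sharper than $U$, and suppose that $EF(U)=E\Phi(\sigma U-\mu)$ with $\mu\ge0$. Then*
$$EF(V)\le E\Phi(\sigma V-\mu)\le EF(U).$$

**Proof:** Put $I(\nu,b)=\Phi(b+\nu)-\Phi(b-\nu)$, so that $\Phi(b-\nu)+\Phi(-b-\nu)=1-I(\nu,b)$. Define
$$D(t)=F(t)+F(-t)-1+I(\mu,\sigma t),\qquad t>0 .$$
The hypothesis says that $\int_0^\infty Dp_U=0$. By (2), the first inequality follows once we show that $D(t_1)\ge0$ implies $D(t)\ge0$ for all $t\ge t_1$.

This is immediate if $F(t_1)=1$. Otherwise, let $\lambda t-\nu$ be the line that agrees with $\kappa$ at $\pm t_1$. By Lemma 1, $\lambda\ge\sigma$, and $\kappa$ lies above this line for $|t|\ge t_1$. Hence for $t\ge t_1$,
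$$D(t)\ge H(t):=I(\mu,\sigma t)-I(\nu,\lambda t),\qquad H(t_1)=D(t_1)\ge0 .$$
We show that $H$ stays nonnegative.

*Case 1 – $\nu\le0$.* Then $I(\nu,\lambda t)\le0\le I(\mu,\sigma t)$.

*Case 2 – $\lambda=\sigma$.* Since $I$ increases in its first argument, $H(t_1)\ge0$ forces $\nu\le\mu$. Then $H\ge0$ everywhere.

*Case 3 – $\nu>0$ and $\lambda>\sigma$.* Suppose $H(t)=0$ at some $t>0$. The intervals
$$J=[\sigma t-\mu,\ \sigma t+\mu],\qquad J'=[\lambda t-\nu,\ \lambda t+\nu]$$
then have equal, positive Gaussian measure. Neither properly contains the other, and $J'$ has the larger midpoint. So both endpoints of $J'$ lie to the right of the corresponding endpoints of $J$. As the midpoint of $J$ is positive,
$$\int_{J'}u\varphi(u)\,du>\int_Ju\varphi(u)\,du>0 .$$
It follows that
$$H'(t)=\lambda\int_{J'}u\varphi(u)\,du-\sigma\int_Ju\varphi(u)\,du>0 .$$
Thus $H$ crosses zero only upward, and it cannot become negative after $t_1$.

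For the second inequality, note that $1-I(\mu,\sigma t)$ is nondecreasing for $t>0$. Subtract the constant that makes its integral against $p_U$ vanish, and apply (2). □

The second inequality is strict when $\mu>0$ and $r$ is strictly decreasing, since the product used in (2) is then negative almost everywhere.

**Theorem 1** *Let $K$ be convex and let $n<n'$ be odd. If $\epsilon_n\le1/2$ and $\mu\ge0$ is defined by $e_n(\mu)=\epsilon_n$, then $\epsilon_{n'}\le e_{n'}(\mu)$.*

*In particular, suppose $\epsilon=\epsilon_1<1/2$, and put $\mu=-\sqrt{1+\sigma^2}\,\Phi^{-1}(\epsilon)$. Then $\epsilon_1>\epsilon_3>\epsilon_5>\cdots$, and*
$$\Delta_n(A)\ge\epsilon-e_n(\mu),\qquad \Delta(A)\ge\epsilon-\Phi\!\left(\sqrt{1+\sigma^2}\,\Phi^{-1}(\epsilon)\right).\tag{3}$$
*In every dimension, and for all covariances, one half-space attains all of these bounds.*

**Proof:** Apply Lemma 2 with $U=M_n$ and $V=M_{n'}$. If $\epsilon_n<1/2$, then $\mu>0$, and the second inequality of the lemma is strict. This gives the strict decrease. Taking $n=1$ gives the first bound in (3), and passing to the limit gives the second. The half-space of the previous section has $\epsilon_n=e_n(\mu)$ for every $n$. □

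The constant $1/2$ cannot be raised, since voting harms a half-space whose error rate exceeds it.

For example, take any number of Gaussian classes with common hidden and noise covariances and arbitrary priors. The Bayes regions are polyhedra. If every class is recognized more often than not, three votes already beat the Bayes Risk, and each class improves by at least the amount in (3).

The same lemma addresses the closing question of [16], which is how voting compares with classifying the average of the samples.

**Theorem 2** *Let $K$ be convex and let $\epsilon_n=e_n(\mu)\le1/2$. The error rate $\bar\epsilon_n$ obtained by classifying the average of the $n$ samples satisfies*
$$\bar\epsilon_n\le\Phi\!\left(\frac{-\mu}{\sqrt{1+\sigma^2/n}}\right)\le\epsilon_n .$$

**Proof:** For an object $x$, the average lies in $K$ with probability $Pr(N\in\sqrt n\,(K-x))$. This is at least $\Phi(\sqrt n\,z(x))$, by the Ehrhard–Borell inequality with $S=T=K-x$ and $a=b=\sqrt n/2$. Hence $\bar\epsilon_n\le EF(V)$, where $V\sim\mathcal N(0,1/n)$.

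Realize $V$ as the mean of the normal sample whose median is $M_n$. The difference $R=M_n-V$ is symmetric and independent of $V$. Therefore
$$p_n(t)/p_V(t)=E\big[e^{-nR^2/2}\cosh(ntR)\big],$$
which is nondecreasing for $t\ge0$. So $V$ is sharper than $M_n$, and Lemma 2 gives both inequalities. □

## ANALYSIS II – ARBITRARY CLASSIFIERS

We now drop convexity, and allow any rule for combining the $n$ labels. Given the object $x$, the error probability of such a rule is a polynomial in $h(x)$. We therefore consider general statistics
$$\mathcal A_i(f)=E\,\Psi_i(h(\mathbf X)),$$
where each $\Psi_i$ is a smooth function on $\mathbb R^m$.

**Theorem 3** *Let $\mathcal A_0,\dots,\mathcal A_j$ be such statistics, with $j\ge1$, and let $f$ be a classifier in any dimension. There is a classifier $g$ on $\mathbb R^j$, for the standard form with the same $\sigma$, such that*
$$\mathcal A_0(g)\ge\mathcal A_0(f),\qquad \mathcal A_i(g)=\mathcal A_i(f)\quad(1\le i\le j).$$
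*If $\Psi_1,\dots,\Psi_j$ are affine, then $g$ can be chosen with $\mathcal A_0(g)=\mathcal A_0(f)$ as well.*

*In particular, for any voting rule, any pair of error rates before and after voting that occurs in $\mathbb R^d$ also occurs with a single feature.*

The proof tests an extremal classifier against its own translates. This idea is taken from work on Gaussian isoperimetry [1] and noise stability [9]. We add an entropy term, which makes the extremal classifier smooth and lets us treat arbitrary $\Psi_i$.

**Proof:** Put $f$ in standard form, adding unused coordinates if necessary so that $d\ge j$. Let $\mathbf Y=\mathbf X+N$ and $s^2=1+\sigma^2$, so that $\mathbf Y\sim\mathcal N(0,s^2I)$.

*Step 1 – A penalized problem.* Let $\mathcal H(p)=-\sum_ap_a\log p_a$. For $0<\delta<1$ and classifiers $g$ on $\mathbb R^d$, define
$$\mathcal J(g)=\mathcal A_0(g)-\frac1\delta\sum_{i=1}^j\big(\mathcal A_i(g)-\mathcal A_i(f)\big)^2+\delta\,E\,\mathcal H(g(\mathbf Y)).$$
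The classifiers form a convex, weakly compact subset of $L^2$ of the law of $\mathbf Y$. For fixed $x$, the law of $x+N$ has a bounded density with respect to that law. Weak convergence of classifiers thus gives pointwise convergence of $Eg(x+N)$, and each $\mathcal A_i$ is weakly continuous by bounded convergence. The entropy term is concave and norm-continuous, hence weakly upper semicontinuous. So $\mathcal J$ has a maximizer, which we call $g$ in the next two steps.

*Step 2 – The first variation.* Write $h(x)=Eg(x+N)$, and set
$$L=\Psi_0-\frac2\delta\sum_{i=1}^j\big(\mathcal A_i(g)-\mathcal A_i(f)\big)\Psi_i,\qquad w(x)=\nabla L(h(x)),\qquad u(y)=E[w(\mathbf X)\mid\mathbf Y=y].$$
Move from $g$ toward any classifier $g'$ along a segment. Maximality and the concavity of $\mathcal H$ give
$$E\big[u\cdot g'+\delta\mathcal H(g')\big]\le E\big[u\cdot g+\delta\mathcal H(g)\big],$$
with all functions evaluated at $\mathbf Y$. So $g(y)$ maximizes $u(y)\cdot p+\delta\mathcal H(p)$ over probability vectors $p$, for almost every $y$. That is,
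$$g_a=e^{u_a/\delta}\Big/\sum_be^{u_b/\delta}.\tag{4}$$

Given $\mathbf Y=y$, the vector $\mathbf X$ has law $\mathcal N(y/s^2,(\sigma^2/s^2)I)$. Since $w$ is bounded, $u$ is smooth, and it is bounded together with each of its derivatives. By (4), the same is true of $g$, whose coordinates are also bounded away from zero. This justifies the differentiations below.

*Step 3 – The second variation.* For a unit vector $v$, let $g^t(y)=g(y+tv)$. The label distribution of $g^t$ is $h(x+tv)$. The conditions
$$\frac{d}{dt}\mathcal A_i(g^t)\Big|_{t=0}=0,\qquad 1\le i\le j,$$
are linear in $v$, so they define a subspace of codimension at most $j$. Fix $v$ in this subspace, and let $\partial$ denote differentiation along $v$. The squared first derivatives in the penalty vanish, and so
$$0\ge\frac{d^2}{dt^2}\mathcal J(g^t)\Big|_{t=0}=E\,\partial^2(L\circ h)(\mathbf X)+\delta\,E\,\partial^2(\mathcal H\circ g)(\mathbf Y).\tag{5}$$

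Gaussian integration by parts under the conditional law of $\mathbf X$ gives
$$E[(v\cdot\mathbf X)\,w(\mathbf X)\mid\mathbf Y=y]=\frac{v\cdot y}{s^2}\,u(y)+\sigma^2\,\partial u(y).$$
Integrate by parts in the first term of (5), and use $\partial h(x)=E\,\partial g(x+N)$:
$$\begin{aligned}E\,\partial^2(L\circ h)(\mathbf X)&=E\big[(v\cdot\mathbf X)\,w(\mathbf X)\cdot\partial g(\mathbf Y)\big]\\&=s^{-2}E\big[(v\cdot\mathbf Y)\,u\cdot\partial g\big]+\sigma^2E\big[\partial u\cdot\partial g\big].\end{aligned}$$
By (4), $u_a-\delta\log g_a$ does not depend on $a$. Also $\sum_a\partial g_a=0$. These two facts give
$$\delta\,\partial(\mathcal H\circ g)=-u\cdot\partial g,\qquad \partial u\cdot\partial g=\delta\sum_a\frac{(\partial g_a)^2}{g_a}.$$
One more integration by parts shows that the second term of (5) equals $-s^{-2}E[(v\cdot\mathbf Y)\,u\cdot\partial g]$. The two terms of indefinite sign cancel, leaving
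$$0\ge\sigma^2\delta\,E\sum_a\frac{(\partial g_a)^2}{g_a}.$$
Hence $\partial g\equiv0$ for every $v$ in the subspace. The standard form is invariant under rotations, so we may take $g$ to depend only on the first $j$ coordinates.

*Step 4 – Removing the penalty.* Call this classifier on $\mathbb R^j$ $g_\delta$. From $\mathcal J(g_\delta)\ge\mathcal J(f)\ge\mathcal A_0(f)$ we obtain
$$\mathcal A_0(g_\delta)\ge\mathcal A_0(f)-\delta\log m,\qquad \sum_{i=1}^j\big(\mathcal A_i(g_\delta)-\mathcal A_i(f)\big)^2=O(\delta).$$
Any weak limit point as $\delta\to0$ proves the first assertion.

Applying that assertion to $-\Psi_0$ gives a second classifier on $\mathbb R^j$, with $\mathcal A_0$ at most $\mathcal A_0(f)$. If $\Psi_1,\dots,\Psi_j$ are affine, the constraints hold along the segment joining the two classifiers. Some point of the segment has $\mathcal A_0=\mathcal A_0(f)$, by continuity.

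For the last assertion, take $j=1$, let $\Psi_1(h)=1-h_A$, and let $\Psi_0$ be the error polynomial of the voting rule. □

The classifier $g$ may be randomized. Deterministic classifiers are weakly dense among all classifiers, so they approximate its error rates as closely as desired.

## BOUNDS ON $\Delta_n(A)$

Let $W_n(\epsilon)$ be the largest majority error $\epsilon_n$ among all classifiers with $\epsilon_1=\epsilon$, in all dimensions, for a given $\sigma$. By Theorem 3 and weak compactness, it is attained on the line. The guaranteed improvement is $\epsilon-W_n(\epsilon)$. We show that the threshold is never exactly extremal, although it is very nearly so for accurate classifiers.

**Theorem 4** *Let $0<\epsilon<1/2$. Define $\mu$ and $\tilde\mu$ by*
$$e_1(\mu)=\epsilon=\int_0^\infty\Phi(\sigma t-\tilde\mu)\varphi(t)\,dt .$$
*For every odd $n\ge3$,*
$$e_n(\mu)<W_n(\epsilon)\le e_n(\tilde\mu).$$
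*For fixed $\sigma$ and $\epsilon\to0$, we have $e_n(\tilde\mu)\le(1+\epsilon^{\sigma^2+o(1)})\,e_n(\mu)$, uniformly in $n$.*

**Proof:** *Upper bound.* Let $D(t)=F(t)-\Phi(\sigma t-\tilde\mu)$. By Lemma 1, once $D$ is positive it stays positive. Also $\int_0^\infty D\varphi\le\epsilon_1-\epsilon=0$. So $D\le0$ on $(-\infty,0]$, and (2) with $U=M_1$ and $V=M_n$ gives
$$\epsilon_n-e_n(\tilde\mu)\le\int_0^\infty Dp_n\le0 .$$

*Strict lower bound.* On the line, take the two-label classifier that errs when $y>\mu$, which has $\epsilon_n=e_n(\mu)$. Changing its error probability at $y$ by $t\eta(y)$ changes $\epsilon_n$ by $t\,E[u(\mathbf Y)\eta(\mathbf Y)]+O(t^2)$, where
$$u(y)=E[B_n'(q(\mathbf X))\mid\mathbf Y=y].$$
The function $u$ is positive and continuous. It tends to $0$ as $y\to\infty$, because $q\to1$ and $B_n'(1)=0$. Let $\eta$ equal $1$ on a short interval just left of $\mu$, and $-1$ on a distant right tail of the same probability. This preserves $\epsilon_1$ and increases $\epsilon_n$ for small $t>0$.

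*Asymptotics.* We have
$$0\le e_1(\tilde\mu)-\epsilon=\int_{-\infty}^0\Phi(\sigma t-\tilde\mu)\varphi(t)\,dt\le\min\{\epsilon,\Phi(-\tilde\mu)\}.$$
So $\tilde\mu\le\mu$, and both $\mu^2$ and $\tilde\mu^2$ are asymptotic to $2(1+\sigma^2)\log(1/\epsilon)$. Consequently
$$\log\frac{e_1(\tilde\mu)}{e_1(\mu)}\le\frac{\Phi(-\tilde\mu)}{\epsilon}=\epsilon^{\sigma^2+o(1)} .$$
Since $-(\log e_1)'\ge1$ at large arguments, it follows that $\mu-\tilde\mu\le\epsilon^{\sigma^2+o(1)}$.

For $b\ge0$, we have $\varphi(y)\le(b+1)\Phi(y)$ whenever $y\ge-b$. By the symmetry of $M_n$,
$$-e_n'(b)=E\varphi(\sigma M_n-b)\le2E[\varphi(\sigma M_n-b);\,M_n\ge0]\le2(b+1)\,e_n(b).$$
Integrating $-(\log e_n)'$ from $\tilde\mu$ to $\mu$ completes the proof. □

Since $\log p_n(t)\sim-(n+1)t^2/4$, we obtain for fixed $n$
$$W_n(\epsilon)=\epsilon^{\alpha_n+o(1)},\qquad \alpha_n=\frac{1+\sigma^2}{1+2\sigma^2/(n+1)} .$$
This exponent can also be derived from Borell's theorem [3], by bounding $B_n(q)$ by a multiple of $q^{(n+1)/2}$. That multiple is exponential in $n$, whereas Theorem 4 loses a factor tending to $1$ uniformly in $n$.

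As $\alpha_n>1$ for $n\ge3$, voting removes almost all errors of a sufficiently accurate classifier. Our last theorem shows that, for small noise, the error rate below which voting must help is $\exp(-\Theta(1/\sigma^2))$.

**Theorem 5** *(a) If $\sigma\le1$ and $\epsilon_1\le\frac12\Phi(-4/\sigma)$, then every classifier has $\Delta_n(A)\ge\epsilon_1/3$ for all odd $n\ge3$.*

*(b) For all sufficiently small $\sigma$, some classifier with $\epsilon_1\le\Phi(-0.03/\sigma)$ has $\Delta_n(A)<0$ for all odd $n\ge3$.*

**Proof:** (a) The definition of $\tilde\mu$ gives $\epsilon_1\ge\frac12\Phi(-\tilde\mu)$, so $\sigma\tilde\mu\ge4$. Let $T$ have density $\Phi(\sigma t-\tilde\mu)\varphi(t)/\epsilon_1$ on $t\ge0$. Since $p_3(t)=6\Phi(t)\Phi(-t)\varphi(t)$, Theorem 4 gives
$$\epsilon_n\le e_n(\tilde\mu)\le e_3(\tilde\mu)\le2\int_0^\infty\Phi(\sigma t-\tilde\mu)\,p_3(t)\,dt\le12\,\epsilon_1\,E\Phi(-T).$$
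The logarithmic derivative of the density of $T$ is at least $\sigma(\tilde\mu-\sigma t)-t\ge4-2t$. The right side is the logarithmic derivative of the $\mathcal N(2,1/2)$ density, so $T$ is stochastically larger than that normal variable. Thus $E\Phi(-T)\le\Phi(-2/\sqrt{1.5})<0.052$, and $\epsilon_n<\frac23\epsilon_1$.

(b) Put $c=0.03$ and $a=c/\sigma$. On the line, let the classifier err with probability $3/4$ when $y>a$, and never otherwise. Then $\epsilon_1=\frac34\Phi(-a/\sqrt{1+\sigma^2})$. For $x\ge a+3\sigma$, we have $q(x)\ge\frac34\Phi(3)>\frac12$, so
$$B_n(q(x))\ge B_3\big(\tfrac34\Phi(3)\big)>0.84 .$$
Hence $\epsilon_n\ge0.84\,\Phi(-a-3\sigma)$. As $\sigma\to0$,
$$\frac{\Phi(-a-3\sigma)}{\Phi(-a)}\to e^{-3c},\qquad \frac{\Phi(-a/\sqrt{1+\sigma^2})}{\Phi(-a)}\to e^{c^2/2}.$$
Both claims follow, because $\frac34e^{c^2/2}<0.751$ and $0.84\,e^{-3c}>0.767$. □

## EXAMPLES

The table lists, to the nearest percent, the share of errors that unlimited voting removes in the worst case of (3). It applies to every convex region in every dimension.

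| Error rate before voting | $\sigma=0.1$ | $\sigma=0.2$ | $\sigma=0.3$ |
|---|---|---|---|
| 10% | 1% | 4% | 10% |
| 1% | 3% | 12% | 24% |
| 0.1% | 5% | 19% | 37% |

Likewise, the simulated improvements in Figure 3 of [16] estimate the exact minima over all convex regions with the same error rate and noise ratio.

On the line, [16] obtains a positive improvement for all bell-shaped hidden distributions. Symmetry and unimodality do not suffice in the plane. Let $\mathbf X$ be uniform on the unit disk, let $K$ be the concentric disk of radius $r<1$, and let the noise be $\mathcal N(0,\sigma^2I)$ with $\sigma\to0$. One sample is correct with probability $r^2$, up to an exponentially small term. An object at radius $r-c\sigma^2$ is recognized with probability
$$\tfrac12+\varphi(0)\,\sigma\Big(c-\frac1{2r}\Big)+o(\sigma).$$
Unlimited voting therefore recognizes a disk of radius $r-\sigma^2/(2r)+o(\sigma^2)$. So $\Delta(A)=-\sigma^2+o(\sigma^2)$, however close $r$ is to $1$.

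## CONCLUSIONS

For Gaussian classes and noise, the one-feature model of repeated sampling determines the worst case in every dimension. With a convex region, the threshold formula is exact, and any accuracy above one half guarantees an improvement. With an arbitrary classifier, the threshold formula is asymptotically exact, but the guarantee requires an error rate exponentially small in $1/\sigma^2$.

Theorem 1 is related to recent work of Fogarty [8], who uses Ehrhard's inequality to compare Gaussian measures of convex sets above the median. Our comparison concerns the majority event, which is not convex in the joint sample, and it identifies the extremal region for each number of votes. Theorem 3 carries the dimension reduction of [9] from a quadratic statistic to arbitrary smooth ones.

We have not found a closed form for $W_n(\epsilon)$, and the constants $4$ and $0.03$ in Theorem 5 do not match. By Theorem 3, both remaining problems concern only classifiers on the line.
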